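# Admissible Compromises Among Incompletely Specified Loss Functions (the Case of Several Normal Means)

Claude

*Autonomous unpublished manuscript*

Let $p\ge3$ independent normal variables have known variances, and let their means be estimated under a weighted sum of squared errors whose weights are known only to lie within a factor $K$ of one another. Brown showed that for every finite $K$ a single estimator improves on the usual one under all these losses. We ask whether such an estimator can be admissible under any of them. The answer depends on an explicit constant $K_0\approx4.151$. If $K\ge K_0$ it cannot, in any dimension. If $K<K_0$ and $p$ is large enough, it can be admissible under all of them, and even proper Bayes. The range of $K$ in which it can be generalized Bayes grows like $p^2$. These results rest on necessary and sufficient conditions which hold for every compact class of positive definite quadratic losses.

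## 1. INTRODUCTION

Let $X_1,\dots,X_p$ be independent normal variables with unknown means $\mu_i$ and known variances. Take $p\ge 3$, and let the loss be
$$L(\mu,\delta)=\sum c_i(\delta_i-\mu_i)^2,\qquad c_i>0. \tag{1.1}$$
One may think of $p$ laboratories which are to publish a joint table of estimates, with $c_i$ expressing the importance of the $i$th entry. By Stein's theorem [15] and its extensions, the usual estimator $\delta_0(x)=x$ is inadmissible. If this is the reason for abandoning $\delta_0$, its replacement should not have the same defect.

*Case 1.* The laboratories agree on the weights. There is then no difficulty. Admissible estimators better than $\delta_0$ exist, and for $p\ge5$ they can be proper Bayes. (See Strawderman [17] and Berger [4], and [10] for further constructions.)

*Case 2.* The laboratories agree only that
$$c_i/c_j\le K,\qquad i,j=1,\dots,p. \tag{1.2}$$
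Call an estimator a *compromise* if its risk never exceeds that of $\delta_0$ under any of these losses and is somewhere smaller. Brown [8, Theorem 2] proved that a compromise exists however large $K$ may be, and Shinozaki [14] took up the construction of explicit ones. The requirement studied in [8] is *weak* admissibility, which forbids an improvement under all the losses at once. *Strong* admissibility, meaning admissibility under each loss separately, is defined there in passing and set aside.

We ask whether a compromise can be strongly admissible. An admissible estimator is the posterior mean for some prior, possibly improper. So the first thing to decide is whether laboratories which cannot agree on a loss can agree on a prior that serves them all. We know of no earlier treatment of either question for the class (1.2).

The table shows the values of $K$ for which the various kinds of compromise exist. Its first line is from [8], and the other two are proved here.

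| Kind of compromise | Spherically symmetric estimators (equal variances) | All estimators |
|---|---|---|
| Any | $K<p-1$ | every $K<\infty$ |
| Generalized Bayes | $K<p-1$ | up to a threshold of order $p^2$ |
| Strongly admissible | $K\le 2-2/p$ | up to a threshold which is below $K_0$ and tends to $K_0$ as $p\to\infty$ |

The constant $K_0\approx4.151$ is the squared ratio of two inflection points, and is defined in Section 4. Thus if the laboratories differ by a factor of five, each of Brown's compromises, and every other one, is inadmissible under every loss they have considered. Adding more laboratories does not help.

Section 2 gives the formulation. In Section 3 we show that, for a compact class of positive definite quadratic losses, the existence of generalized Bayes, strongly admissible and proper Bayes compromises is decided by one number. This is the scaling exponent which Armstrong, Sirakov and Smart [1] attach to a nonlinear elliptic operator.

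The operator belonging to (1.2) is not rotation invariant, and the general bounds in [1] place its exponent only between $(p-1)/K-1$ and $K(p-1)-1$. In Section 4 we locate the exponent to within an additive constant, which yields the main result. Section 5 treats spherically symmetric estimators, and Section 6 allows the weights to have different ranges.

## 2. STRONG ADMISSIBILITY

Throughout, $p\ge3$ and $X$ is normal in $R^p$ with mean $\mu$ and known nonsingular covariance matrix $\Sigma$. Let $\mathcal Q$ be a nonempty compact set of symmetric positive definite matrices, and write
$$R_Q(\mu,\delta)=E_\mu\{(\delta(X)-\mu)^\top Q(\delta(X)-\mu)\}.$$
The losses are strictly convex, so we consider only nonrandomized estimators, and we identify those which agree almost everywhere. Up to constant factors, the losses (1.1)–(1.2) correspond to
$$\mathcal Q_K=\{\operatorname{diag}(c_1,\dots,c_p):1\le c_i\le K\}.$$

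As in [8], $\delta_1$ is *better than $\delta$ relative to* $\mathcal Q$ if $R_Q(\mu,\delta_1)\le R_Q(\mu,\delta)$ for all $\mu$ and all $Q\in\mathcal Q$, with strict inequality for some pair. An estimator is *weakly admissible* if none is better in this sense. It is *strongly admissible* if it is admissible under each $Q\in\mathcal Q$. A *compromise* is an estimator better than $\delta_0$ relative to $\mathcal Q$. Every compromise has bounded risk.

Part (a) of the next proposition is due to Shinozaki (see Rao [13]), and part (b) is an instance of a complete class statement in [8]. We include the short proofs.

*Proposition 1:* (a) An estimator with finite risk which is admissible under one positive definite $Q$ is admissible under all of them.

(b) If a compromise exists, then a weakly admissible compromise exists.

*Proof:* (a) Let $\delta+\gamma$ be better than $\delta$ under $Q_1$. Then $\gamma\ne0$ and $2E_\mu(\delta-\mu)^\top Q_1\gamma\le-E_\mu\gamma^\top Q_1\gamma$. Hence
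$$R_{Q_2}(\mu,\delta+\epsilon Q_2^{-1}Q_1\gamma)-R_{Q_2}(\mu,\delta)\le-\epsilon E_\mu\gamma^\top(Q_1-\epsilon Q_1Q_2^{-1}Q_1)\gamma .$$
For small $\epsilon>0$ this is negative for all $\mu$.

(b) Fix a compromise, and consider the estimators whose risks nowhere exceed its risks under any $Q\in\mathcal Q$. They form a convex subset of $L^2(P_0)$, which is closed by Fatou's lemma. For fixed $Q_0\in\mathcal Q$, the squared Hilbert norm $R_{Q_0}(0,\cdot)$ has a unique minimizer on this set. The minimizer is a compromise, and by uniqueness no estimator is better than it. ∎

A compromise is therefore either strongly admissible or inadmissible under every positive definite quadratic loss.

Replacing $X$ by $\Sigma^{-1/2}X$ and each $Q$ by $\Sigma^{1/2}Q\Sigma^{1/2}$ reduces the problem to the case $\Sigma=I$. In that case let $\varphi$ be the standard normal density on $R^p$, and let $\nu$ be a nonzero measure for which $m=\varphi*\nu$ is everywhere finite. The *generalized Bayes* estimator for $\nu$ is, for every $Q$, the posterior mean
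$$\delta_\nu(x)=x+\nabla\log m(x).$$
It is *proper Bayes* if $\nu$ is finite. We use the following results of Brown [7, Theorems 3.1.1 and 5.1.1, and Section 6], which concern $\Sigma=Q=I$.

- **(B1)** Every admissible estimator is generalized Bayes.
- **(B2)** If $\nabla\log m$ is bounded and $m(x)\ge k(1+\|x\|)^{-s}$ for some $k>0$ and $s<p-2$, then $\delta_\nu$ is inadmissible.
- **(B3)** If $\nabla\log m$ is bounded and $m(x)\le k(1+\|x\|)^{2-p}$ for some $k<\infty$, then $\delta_\nu$ is admissible.

## 3. A CRITERION FOR GENERAL CLASSES

*The Exponent:* For a symmetric matrix $M$, let
$$F(M)=\max_{Q\in\mathcal Q}\operatorname{tr}(QM).$$
This operator is uniformly elliptic, positively homogeneous and convex. By [1, Theorem 3], applied to $-F$, there are a unique number $\alpha=\alpha(\mathcal Q)>-1$ and a solution $\Phi$ of $F(D^2\Phi)=0$ on $R^p\setminus\{0\}$ such that, for all $t>0$,
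$$\Phi(tx)=t^{-\alpha}\Phi(x)\ \text{ and }\ \alpha\Phi>0\quad(\alpha\ne0),\qquad\quad \Phi(tx)=\Phi(x)-\log t\quad(\alpha=0).$$
Since $F$ is convex, the Evans–Krylov theorem [9, Chapter 6] shows that $\Phi$ is of class $C^2$.

If $B$ is nonsingular, then $\Phi(B^{-1}x)$ serves for the class $\{BQB^\top:Q\in\mathcal Q\}$. That class therefore has the same exponent. In particular the reduction to $\Sigma=I$ does not change $\alpha$, and we make this reduction in the proofs of this section.

Let $\mathcal V$ be the set of $C^2$ functions on $R^p\setminus\{0\}$ which satisfy $V(tx)=V(x)-\log t$ for $t>0$. For $V\in\mathcal V$ and real $\beta$, put
$$F_\beta V=F(D^2V+\beta\,\nabla V\nabla V^\top).$$
Set $W=\alpha^{-1}\log|\Phi|$ if $\alpha\neq0$, and $W=\Phi$ if $\alpha=0$. Then $W\in\mathcal V$ and $F_\alpha W=0$. We need two comparison facts of the kind used in [1].

*Proposition 2:* (a) Let $V\in\mathcal V$. If $F_\beta V\ge0$ everywhere, then $\alpha\le\beta$. If $F_\beta V\le0$ everywhere, then $\alpha\ge\beta$. In particular, enlarging $\mathcal Q$ cannot increase $\alpha$.

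(b) Let $u$ be a positive $C^2$ function on $R^p$ with $F(D^2u)\le0$. If $\alpha\le0$, then $u$ is constant. If $\alpha>0$, then $u(x)\ge k(1+\|x\|)^{-\alpha}$ for some $k>0$.

*Proof:* (a) The function $V-W$ is constant on rays, so it attains its maximum. At a maximum, $\nabla V=\nabla W$ and $D^2V\le D^2W$. Under the first hypothesis we thus have $0\le F_\beta V\le F_\beta W$ there. Since $x^\top\nabla W=-1$, the gradient of $W$ does not vanish, and so $F_\beta W$ is strictly increasing in $\beta$. It is zero at $\beta=\alpha$, whence $\beta\ge\alpha$. For the second assertion use a minimum. For the third, apply the second to the function $W$ of the larger class.

(b) For $x\ne0$ choose $Q(x)\in\mathcal Q$ with $\operatorname{tr}(Q(x)D^2\Phi(x))=0$. Then $\operatorname{tr}(Q(x)D^2(u-k\Phi))\le0$ for every $k$, so $u-k\Phi$ obeys the minimum principle on each annulus $1\le\|x\|\le R$.

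If $\alpha>0$, choose $k>0$ with $u\ge k\Phi$ on the unit sphere. Since $\Phi\to0$ at infinity, letting $R\to\infty$ gives $u\ge k\Phi$ for $\|x\|\ge1$. This proves the bound.

If $\alpha\le0$, then $u-k\Phi\to+\infty$ at infinity for each $k>0$. Its minimum over $\|x\|\ge1$ is therefore attained on the unit sphere. Letting $k\to0$ shows that $u$ attains its infimum over $R^p$ in the closed unit ball. The strong minimum principle, applied with any fixed $Q\in\mathcal Q$, shows that $u$ is constant. ∎

*The Priors:* Write
$$\mathcal D_Qf=2\operatorname{tr}(QD^2f)+\nabla f^\top Q\nabla f=4e^{-f/2}\operatorname{tr}(QD^2e^{f/2}).$$
If $f=\log m$ has bounded first and second derivatives, Stein's identity [16] gives
$$R_Q(\mu,\delta_\nu)-R_Q(\mu,\delta_0)=E_\mu\,\mathcal D_Qf(X). \tag{3.1}$$
The inequality $\mathcal D_Qf\le0$ is nonlinear in $m$, so it does not pass automatically from a prior density to its marginal. The next proposition makes this passage with no loss in the exponent.

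*Proposition 3:* Let $\Sigma=I$, $\beta>0$ and $V\in\mathcal V$, and suppose $F_\beta V\le0$. Put $T=e^{-2V}$, with $T(0)=0$, and let $\nu$ have density
$$(A+T(\mu))^{-\beta}. \tag{3.2}$$
If $A$ is sufficiently large, then $R_Q(\mu,\delta_\nu)<R_Q(\mu,\delta_0)$ for all $\mu$ and all $Q\in\mathcal Q$. Moreover $\nabla\log m$ is bounded, and $m(x)(1+\|x\|)^{2\beta}$ lies between two positive constants.

*Proof:* The positive constants $k_1,k_2,k_3$ below do not depend on $A$ or on $Q\in\mathcal Q$.

The function $T$ is homogeneous of degree two, and it is positive and $C^2$ away from the origin. By this and Euler's relation, both $T$ and $\|\nabla T\|^2$ lie between positive multiples of $\|\mu\|^2$. Also $D^2T$ is bounded, so $\nabla T$ is Lipschitz on $R^p$. Let $h=-\beta\log(A+T)$. Then $\nabla h$ is bounded and Lipschitz, and in the Frobenius norm
$$\|D^2h\|\le k_1/(A+T). \tag{3.3}$$

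Let $\Gamma=\nabla T^\top Q\nabla T$. The hypothesis $F_\beta V\le 0$ says that $\operatorname{tr}(QD^2T)\ge(1+\beta/2)\Gamma/T$ for every $Q\in\mathcal Q$. Hence, away from the origin,
$$
\begin{aligned}
\mathcal D_Qh&=-\frac{2\beta\operatorname{tr}(QD^2T)}{A+T}+\frac{\beta(\beta+2)\Gamma}{(A+T)^2}\\
&\le-\beta(\beta+2)\,\frac{\Gamma}{T}\,\frac{A}{(A+T)^2}\ \le\ -\frac{k_2A}{(A+T)^2}.
\end{aligned}\tag{3.4}
$$

Let $E^x$ and $\operatorname{Cov}^x$ refer to the posterior distribution, and let $f=\log m$. Differentiating $m=\varphi*e^h$ through its second factor gives
$$\nabla f(x)=E^x\nabla h,\qquad D^2f(x)=E^xD^2h+\operatorname{Cov}^x(\nabla h).$$
Both are bounded, and
$$\mathcal D_Qf(x)=E^x\mathcal D_Qh+\operatorname{tr}\{Q\operatorname{Cov}^x(\nabla h)\}. \tag{3.5}$$

For $A\ge2k_1$, the negative logarithm of the posterior density has Hessian $I-D^2h\ge I/2$. The inequality of Brascamp and Lieb [6, Theorem 4.1] then gives $\operatorname{Var}^x\xi\le2E^x\|\nabla\xi\|^2$ for Lipschitz $\xi$. (To reduce to the smooth case, mollify $h$ and $\xi$.) Apply this to the coordinates of $\nabla h$. By (3.3), the last term of (3.5) is at most $k_3E^x(A+T)^{-2}$. Together with (3.4) this yields
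$$\mathcal D_Qf(x)\le(k_3-k_2A)\,E^x(A+T)^{-2},$$
which is negative for large $A$. Now (3.1) gives the assertion about risks.

Finally, $m(x)e^{-h(x)}=E\exp\{h(x+Z)-h(x)\}$, where $Z$ is standard normal. This lies between positive constants because $h$ is Lipschitz. ∎

*Theorem 1:* Let $p\ge3$, let $\Sigma$ be nonsingular, and let $\mathcal Q$ be a compact class of positive definite matrices with exponent $\alpha$.

(a) A generalized Bayes compromise exists iff $\alpha>0$.

(b) A strongly admissible compromise exists iff $\alpha\ge(p-2)/2$.

(c) A proper Bayes compromise exists iff $\alpha>p/2$.

[For a single loss $\alpha=p-2$, and one recovers the dimensions three and five of Case 1. The conditions do not involve $\Sigma$.]

*Proof:* For sufficiency, apply Proposition 3 with $V=W$ and $\beta=\alpha$. The resulting estimator is a generalized Bayes compromise. If $2\alpha\ge p-2$, it is strongly admissible by (B3) and Proposition 1. If $2\alpha>p$, the density (3.2) is integrable.

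For necessity, (B1) and Proposition 1 show that in all three cases we may assume the compromise to be generalized Bayes. Write it as $\delta=x+\nabla f$, with $f=\log m$.

We first show that $\nabla f$ is bounded. The function $\|x\|^2/2+f(x)$ is the logarithm of a Laplace transform, so it is convex, and $\delta$ is its gradient. Hence
$$(\delta(\mu)-\mu)^\top z\le(\delta(\mu+z)-\mu)^\top z\qquad\text{for all }\mu,z.$$
Put $z=Z$, take positive parts and expectations, and use Schwarz's inequality. The result is
$$(2\pi)^{-1/2}\|\nabla f(\mu)\|\le\{p\,R_I(\mu,\delta)\}^{1/2}.$$
The right side is bounded, since $\delta$ is a compromise.

Let $\bar f(\mu)=Ef(\mu+Z)$. This function is smooth, and $\bar f-f$ is bounded. Also $\nabla\bar f(\mu)=E\nabla f(\mu+Z)$ and $D^2\bar f(\mu)=E\{\nabla f(\mu+Z)Z^\top\}$. For every $Q\in\mathcal Q$, Jensen's inequality now gives
$$0\ge R_Q(\mu,\delta)-R_Q(\mu,\delta_0)=2E\{Z^\top Q\nabla f\}+E\{\nabla f^\top Q\nabla f\}\ge\mathcal D_Q\bar f(\mu).$$
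(This is the bias inequality [8, (5.5)], for a bias which is a gradient.) Thus Proposition 2(b) applies to $u=e^{\bar f/2}$.

If $\alpha\le0$, then $\bar f$ is constant. By completeness of the normal family, $\nabla f=0$ and $\delta=\delta_0$, which is not a compromise. Therefore $\alpha>0$. Since $\bar f-f$ is bounded, we also obtain
$$m(x)\ge k(1+\|x\|)^{-2\alpha}$$
for some $k>0$. If $\delta$ is strongly admissible, Proposition 1 and (B2) force $2\alpha\ge p-2$. If $\nu$ is finite, then $m$ is integrable, and so $2\alpha>p$. ∎

## 4. THE MAIN RESULT

For the class $\mathcal Q_K$ the operator is
$$F(M)=\sum_{i=1}^pG(M_{ii}),\qquad G(s)=\max(s,Ks).$$
Write $\alpha_p(K)$ for its exponent. We shall bound it on both sides by means of a single function of one variable.

For $0<d<1$ let
$$H(y)=\int_0^\infty s^{-d}e^{-(s+y)^2/2}\,ds,\qquad J(y)=H(y)+H(-y). \tag{4.1}$$
It is shown in the appendix that $J$ and $H$ each have exactly one inflection point in $(0,\infty)$. Call these points $a(d)$ and $b(d)$, respectively, and define
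$$\kappa(d)=\{a(d)/b(d)\}^2,\qquad\kappa(1)=1,\qquad K_0=\kappa(1/2). \tag{4.2}$$
Numerically, $a(1/2)\approx1.1223$, $b(1/2)\approx0.55085$ and $K_0\approx4.151$.

*Proposition 4:* (a) Let $0<d\le1$ and $K=\kappa(d)$. There is a positive even $C^2$ function $\psi$ such that, with $w=-\psi'/\psi$ and $g(y)=yw(y)$,
$$G(\psi''/\psi)=g-d, \tag{4.3}$$
$$0<(1+d)\,g(y)\le y\,g'(y)\le2g(y)\qquad(y\ne0). \tag{4.4}$$
The functions $\psi,\psi',\psi''$ are $O(e^{-y^2/(4K)})$.

(b) The function $\kappa$ is continuous on $(0,1]$, and $\kappa(d)>1/d$ for $d<1$. As $d\to0$,
$$d^2\kappa(d)\to C_0=2a_0^2/\pi\approx1.087,$$
where $a_0$ is the positive root of $y\int_0^ye^{(t^2-y^2)/2}dt=1$.

The proof is deferred to the appendix. The function $\psi$ itself is known: it is the profile of the self-similar solution of Barenblatt's filtration equation [3, 11]. What we need in addition is the two-sided inequality (4.4).

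*Theorem 2:* The function $\kappa$ is a decreasing bijection from $(0,1]$ onto $[1,\infty)$. If $K=\kappa(d)$, then
$$\alpha_p(K)\le pd-\tfrac12(1+d)^2, \tag{4.5}$$
and, provided $pd>2$,
$$\alpha_p(K)\ge pd-2. \tag{4.6}$$

*Proof:* Fix $d$, and put $K=\kappa(d)$ and $n=pd$. For $r>0$ let
$$U(x,r)=r^{-n}\prod_{i=1}^p\psi(y_i),\qquad y_i=x_i/r .$$
By (4.3),
$$F(D_x^2U)=r^{-2}U\Big\{\sum g(y_i)-n\Big\}=r^{-1}\,\partial U/\partial r. \tag{4.7}$$
We obtain (4.6) by integrating over $r$, and (4.5) by maximizing over $r$.

Suppose $n>2$. For $x\ne0$ let
$$u(x)=\int_0^\infty r\,U(x,r)\,dr. \tag{4.8}$$
Locally uniformly in $x\neq0$, the function $U$ and its first two $x$-derivatives vanish faster than any power of $r$ as $r\to0$, and they are $O(r^{-n})$ as $r\to\infty$. Thus $u$ is positive, $C^2$ and homogeneous of degree $2-n$, and it may be differentiated under the integral sign. For $Q\in\mathcal Q_K$, (4.7) gives
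$$\operatorname{tr}(QD^2u)\le\int_0^\infty(\partial U/\partial r)\,dr=0 .$$
Hence $V=(n-2)^{-1}\log u$ belongs to $\mathcal V$ and satisfies $F_{n-2}V\le0$. Proposition 2(a) gives (4.6).

Now let $n$ be arbitrary. By (4.4), $g(y)$ increases strictly from $0$ to $\infty$ with $|y|$. For each $x\ne0$ there is therefore a unique $r=r(x)$ such that
$$\sum g(y_i)=n. \tag{4.9}$$
At this value of $r$ put $S=\sum y_jg'(y_j)$. By (4.4), $0<S\le2n$. The implicit function theorem shows that $r(x)$ is $C^1$, with
$$\partial r/\partial x_i=g'(y_i)/S .$$
Clearly $r(tx)=t\,r(x)$.

Define $V(x)=n^{-1}\log U(x,r(x))$, and denote its partial derivatives by subscripts. Since $\partial U/\partial r=0$ at $r(x)$,
$$nV_i=-w(y_i)/r .$$
The right side is $C^1$ in $x$, so $V\in\mathcal V$. Differentiating once more, and using $g'=w+yw'$, we find
$$nr^2(V_{ii}+\beta V_i^2)=-w'(y_i)+\frac{g'(y_i)^2}{S}+\frac{\beta}{n}\,w(y_i)^2. \tag{4.10}$$

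By (4.4), $g'^2\ge(1+d)^2w^2$. So the middle term in (4.10) is at least $(1+d)^2w(y_i)^2/(2n)$. Take $\beta=n-(1+d)^2/2$. Then (4.10) is at least
$$w(y_i)^2-w'(y_i)=\psi''(y_i)/\psi(y_i).$$
The function $G$ is increasing and positively homogeneous. Therefore (4.3) and (4.9) give
$$nr^2F_\beta V\ge\sum\{g(y_i)-d\}=0 .$$
Proposition 2(a) now gives (4.5).

The two bounds imply that $\alpha_p(\kappa(d))/p\to d$ as $p\to\infty$. Since $\alpha_p(K)$ is nonincreasing in $K$, the inequality $\kappa(d_1)\le\kappa(d_2)$ implies $d_1\ge d_2$. Thus $\kappa$ is strictly decreasing. By Proposition 4(b) its range is $[1,\infty)$. ∎

We can now answer the questions of Section 1.

*Theorem 3:* Let $p\ge3$, let $\Sigma$ be nonsingular, and let the class be $\mathcal Q_K$ with $1\le K<\infty$. Put $d=\kappa^{-1}(K)$.

(a) If $K\ge K_0$, every compromise is inadmissible under every positive definite quadratic loss.

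(b) If $K<K_0$, so that $d>1/2$, there is a strongly admissible compromise whenever $p\ge2/(2d-1)$. There is one which is also proper Bayes whenever $p>4/(2d-1)$. There is no strongly admissible compromise if $p\le1/\{4(2d-1)\}$.

(c) A generalized Bayes compromise exists if $pd>2$, and none exists if $pd\le(1+d)^2/2$. Hence the supremum $K_p$ of the values of $K$ for which one exists satisfies
$$C_0/4\le\liminf_{p\to\infty}K_p/p^2\le\limsup_{p\to\infty}K_p/p^2\le4C_0 .$$

*Proof:* (a) Here $d\le1/2$. The right side of (4.5) has derivative $p-1-d>0$ with respect to $d$. Therefore
$$\alpha_p(K)\le\frac p2-\frac98<\frac{p-2}{2}.$$
Apply Theorem 1(b) and Proposition 1(a).

(b) The first two conditions on $p$ are equivalent to $pd-2\ge(p-2)/2$ and $pd-2>p/2$, respectively. Either one implies $pd>2$, so (4.6) and the construction in Theorem 1 apply. Under the third condition $pd\le p/2+1/8$, while $(1+d)^2/2>9/8$. Then (4.5) gives $\alpha_p(K)<(p-2)/2$.

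(c) The first sentence follows from Theorem 1(a) and Theorem 2. It implies $\kappa(2/p)\le K_p\le\kappa(1/(2p))$. Now use Proposition 4(b). ∎

*Corollary 1:* Let $p\ge3$, let the coordinates be independent, and let $K_0\le K<\infty$. Then weakly admissible compromises for $\mathcal Q_K$ exist, and each of them is inadmissible under every loss in the class.

*Proof:* A compromise exists by [8, Theorem 2]. Apply Proposition 1(b) and Theorem 3(a). ∎

*Remarks on Interpretation:* When the loss is known, the exponent is $p-2$. By Theorem 2, uncertainty about the weights replaces this by approximately $pd-2$, so each coordinate counts for only the fraction $d$ of a dimension. The marginal density of a Bayes compromise can then decay no faster than about $\|x\|^{-2pd}$. Admissibility calls for decay like $\|x\|^{2-p}$, whatever the weights may be. These two demands come into conflict at $d=1/2$.

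The priors for the existence statements in Theorem 3 are explicit apart from the constant $A$. With $u$ as in (4.8), Proposition 3 supplies the density
$$\{A+u(\mu)^{-2/(pd-2)}\}^{-(pd-2)} .$$
As a numerical example, $\kappa(7/12)\approx3.03$. So when $K=3$ there is a strongly admissible compromise for $p\ge12$, and a proper Bayes one for $p\ge24$.

## 5. SPHERICALLY SYMMETRIC ESTIMATORS

For spherically symmetric estimators the conditions can be given in closed form in each dimension. Let $\Sigma=I$, and let
$$\tau=\min_{Q\in\mathcal Q}\operatorname{tr}Q/\lambda_{\max}(Q).$$
Let $\mathcal Q^*$ consist of all rotations $OQO^\top$ of members of $\mathcal Q$. Classes of this form are the subject of [8, Section 5], where $\tau>2$ is shown to be the condition for a compromise to exist. (See also Bock [5].)

*Theorem 4:* Let $p\ge3$ and $\Sigma=I$, and let $\mathcal Q$ be a compact class of positive definite matrices. There is a spherically symmetric compromise for $\mathcal Q$ which is

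(a) generalized Bayes iff $\tau>2$;

(b) strongly admissible iff $\tau\ge(p+2)/2$;

(c) proper Bayes iff $\tau>(p+4)/2$.

The same conditions hold for unrestricted compromises for $\mathcal Q^*$.

*Proof:* Let $V=-\log\|x\|$ and $\beta>-2$. For the class $\mathcal Q^*$,
$$F_\beta V=\|x\|^{-2}\max_{Q\in\mathcal Q}\{(\beta+2)\lambda_{\max}(Q)-\operatorname{tr}Q\}.$$
This vanishes at $\beta=\tau-2$, so $\alpha(\mathcal Q^*)=\tau-2$ by Proposition 2(a). Theorem 1 gives the assertion about $\mathcal Q^*$.

A spherically symmetric estimator is a compromise for $\mathcal Q$ iff it is one for $\mathcal Q^*$. This proves necessity in (a)–(c). With the present $V$, the density (3.2) is $(A+\|\mu\|^2)^{2-\tau}$. Its Bayes estimator is spherically symmetric, which proves sufficiency. ∎

For $\mathcal Q_K$ we have $\tau=1+(p-1)/K$. The three conditions become
$$K<p-1,\qquad K\le2(p-1)/p,\qquad K<2(p-1)/(p+2).$$
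Thus if $2\le K<K_0$ and $p$ is large, strongly admissible compromises exist, but none of them is spherically symmetric.

## 6. GENERALIZATIONS

*Remark 1:* The weights may have different ranges. Suppose $\ell_i\le c_i\le K_i\ell_i$, with $\ell_i>0$ and $1\le K_i<\infty$. Put $d_i=\kappa^{-1}(K_i)$ and $n=\sum d_i$. Then
$$\alpha\le n-\tfrac12(1+\min d_i)^2,\qquad\text{and}\qquad\alpha\ge n-2\ \text{ if }n>2 .$$
To see this, first remove the $\ell_i$ by a diagonal change of variables, which leaves $\alpha$ unchanged. Then use in the $i$th factor of $U$ the function $\psi$ belonging to $d_i$. Formulas (4.7)–(4.10) hold with the corresponding $g$, $w$ and $G$ in each coordinate, and (4.4) holds in every coordinate with $\min d_i$ in place of $d$.

By Theorem 1, a strongly admissible compromise exists if $\sum d_i\ge p/2+1$, and none exists if $\sum d_i\le(p-1)/2$. In particular, if $K_i=1$ for at least $p/2+1$ coordinates, the remaining weights may have any finite ranges.

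*Remark 2:* Brown allows a separate finite bound $K_{ij}$ for each ratio $c_i/c_j$, $i\ne j$. After normalization such a class is compact, so Theorem 1 applies to it. If all $K_{ij}\ge K_0$, the class contains the losses of $\mathcal Q_{K_0}$, and by Proposition 2(a) the conclusion of Theorem 3(a) holds. If all $K_{ij}\le K<K_0$, the existence statements of Theorem 3(b) hold.

## 7. REMARKS

The sign of $\alpha$ has a probabilistic meaning [1, Section 6]. It decides whether a controller who chooses the covariance of a driftless diffusion from $\mathcal Q$ can make the diffusion recurrent. Peres, Popov and Sousi [12] constructed, in each dimension, a recurrent walk in which the largest coordinate moves sufficiently often. This is a discrete counterpart of the finiteness of $K_p$. Theorem 2 shows that, for diffusions whose coordinate speeds may be chosen freely in $[1,K]$, the critical ratio has order $p^2$.

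The number $d/2$ is the one-dimensional case of the exponent for controlled martingales studied by Armstrong and Zeitouni [2]. The rate $d\sim(C_0/K)^{1/2}$, derived here from the explicit solution, differs from the rate $K^{-1/4+o(1)}$ stated in [2, (1.11)]. We make no use of that estimate.

We have not shown that $K_p/p^2$ converges. In a fixed dimension, the thresholds for $\mathcal Q_K$ are characterized exactly by Theorem 1, but Theorem 2 only brackets them. We have also not studied how large a reduction in risk the priors (3.2) can provide.

## APPENDIX: PROOF OF PROPOSITION 4

For $d=1$, take $\psi(y)=e^{-y^2/2}$. From now on let $0<d<1$.

Integration by parts in (4.1) shows that $H$, and hence $J$, satisfies
$$\chi''+y\chi'+d\chi=0. \tag{A.1}$$
Let $\chi$ be either function. For $y>0$ put $w=-\chi'/\chi$, $g=yw$ and $\rho=w/y$. Then $\chi''/\chi=g-d$ and $w'=w^2-g+d$. It follows that
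$$y\rho'=d-\rho-y^2\rho(1-\rho), \tag{A.2}$$
$$yg'-2g=y^3\rho',\qquad yg'-(1+d)g=y^2(g-d)(\rho-1). \tag{A.3}$$

*The function $H$:* Here $w(y)-y$ is the mean of the density proportional to $s^{-d}e^{-s^2/2-sy}$ on $s>0$. This mean is positive and decreases with $y$. Hence
$$\rho>1,\qquad\rho'<0. \tag{A.4}$$

*The function $J$:* Since $J'(0)=0$, (A.1) gives
$$J'(y)=-d\int_0^ye^{(t^2-y^2)/2}J(t)\,dt. \tag{A.5}$$
So $\rho>0$. Near zero, $\rho=d-d(1-d)y^2/3+O(y^4)$, and thus $\rho'$ is initially negative. Suppose $\rho'$ had a first positive zero. At that point we would have $0<\rho<d$ and $\rho''\ge0$. But differentiating (A.2) there gives $\rho''=-2\rho(1-\rho)<0$. Therefore
$$0<\rho<d,\qquad\rho'<0. \tag{A.6}$$

*The inflection points:* These are the roots of $g=d$. At any root, (A.3) gives $yg'=(1+d)d>0$. Since $g(0+)=0$, there is at most one root, with $g<d$ before it and $g>d$ after it.

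For $H$ we have $g>y^2$, so the root $b$ exists and $b^2<d$. For $J$, (A.3) and (A.6) give $yg'\ge(1+d)g>0$ as long as $g\le d$. So the root $a$ exists, and $a^2=d/\rho(a)>1$. In particular $\kappa(d)>1/d$.

*The profile:* With $K=(a/b)^2$, define
$$\psi(y)=\begin{cases}J(y)/J(a),&|y|\le a,\\[2pt] H(|y|/\sqrt K)/H(b),&|y|\ge a.\end{cases}$$
At $y=a$, both pieces have value $1$, first derivative $-d/a$ and second derivative $0$. Hence $\psi$ is $C^2$.

On the inner piece $\psi''/\psi=g-d\le0$. On the outer piece $K\psi''/\psi=g-d\ge0$. This proves (4.3).

The quantities $g$ and $yg'$ are unaffected by a rescaling of the argument, so (4.4) may be checked for $J$ on $(0,a]$ and for $H$ on $[b,\infty)$. The upper bound follows from (A.3), because $\rho'<0$. For the lower bound, the factors $g-d$ and $\rho-1$ in (A.3) are both nonpositive for $J$ on $(0,a]$, and both nonnegative for $H$ on $[b,\infty)$.

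The decay of $\psi,\psi',\psi''$ follows from (4.1) and the inequality $(s+y)^2\ge s^2+y^2$ for $s,y\ge0$. This proves (a).

*Dependence on $d$:* For either function, $g(y)$ is continuous in $d$, and $g-d$ changes sign exactly once. Hence $a$ and $b$ are continuous on $(0,1)$.

As $d\to1$, we have $(1-d)H(y)\to e^{-y^2/2}$, and the first derivatives converge as well. So $g(y)\to y^2$ for both functions. Thus $a,b\to1$ and $\kappa\to1$.

As $d\to0$, $H(y)$ converges to $\int_y^\infty e^{-t^2/2}dt$, locally uniformly and together with its derivative. Since $b^2<d$, it follows that $d/b=w(b)\to(2/\pi)^{1/2}$. Also $J\to(2\pi)^{1/2}$ locally uniformly. By (A.5), the function $g$ belonging to $J$ therefore satisfies
$$g(y)/d\to q(y)=y\int_0^ye^{(t^2-y^2)/2}dt .$$
We have $q(0)=0$ and $yq'=q+y^2(1-q)$. So $yq'\ge q>0$ wherever $y>0$ and $q\le1$, and $q$ crosses the level $1$ exactly once. The crossing is at $a_0\approx1.3069$. Hence $a\to a_0$ and $d^2\kappa(d)\to2a_0^2/\pi$. This proves (b). ∎

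*Numerical values:* The values of $\kappa$ quoted in Section 4 are obtained by solving $g=d$ with the series
$$H(y)=e^{-y^2/2}\sum_{j\ge0}2^{(j-1-d)/2}\,\Gamma\!\Big(\frac{j+1-d}{2}\Big)\frac{(-y)^j}{j!}.$$
No proof depends on them.
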